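# The price in control effort of minimum curvature discontinuities for a Dubins vehicle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three circular arcs are known to attain every reachable length between two oriented points under a curvature bound. We study how much control effort, measured by the integral of the squared curvature, this simplicity costs. We construct examples in which every three-arc trajectory needs almost 4/3 times the effort of a feasible trajectory of the same length. We prove a matching upper bound of 4/3 when both terminal headings lie within 90° of the line of sight and the length is at most √2 times the distance. The same bound holds against any trajectory which turns one way only, or whose heading spans at most half a turn or at least a full turn. Without these restrictions, we prove an upper bound of 2. None of the upper bounds requires a larger peak curvature. In contrast, three-arc trajectories whose terminal circles have the minimum turn radius admit no constant bound.

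*Key words:* Dubins vehicle, curvature bounded trajectories, control effort, elastica, trajectory planning

## 1 Introduction

A constant-speed vehicle which must reach a given point, with a given heading and at a given time, has to follow a curvature-bounded trajectory of prescribed length. Such a trajectory is easy to track if it has few changeover points, where the curvature jumps. It is economical if its control effort is small. This paper examines how far the two requirements are compatible.

Dubins [1] showed that a shortest trajectory between two oriented points has at most three pieces. The authors in [2] determine all the reachable lengths. Rao and Tripathy [3] attain each of these lengths with three circular arcs, and hence with two changeover points. Their existence proofs use terminal circles of the minimum turn radius. They note that other radii give further solutions, and suggest using this freedom to minimise the control effort. Three-piece trajectories also describe the boundary of the fixed-time reachable set [4] and the planar curves of least peak curvature [5], [6]. These results do not compare the effort of such trajectories with the optimum.

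Without a curvature bound, the trajectory of least effort is Euler's elastica. Miura [7] analyses it in the limit where it is pulled straight, and a numerical method for it is given in [8]. The authors in [9] construct polynomial interpolants of prescribed length and select among them by their effort. We know of no earlier worst-case comparison between three arcs and the optimal trajectory of the same length.

The contributions of this paper are the following.

- *Lower bounds:* No choice of three arcs can guarantee less than 4/3 times the optimal effort. With terminal circles of the minimum radius, the ratio is unbounded (Theorem 1).
- *A matching upper bound:* The factor 4/3 is achieved for the *direct* transfers defined in Section 3. It is also achieved against every trajectory which turns one way, or whose heading spans an angle outside $(\pi,2\pi)$ (Theorem 3).
- *A bound for all transfers:* Every feasible trajectory can be replaced by three arcs with the same total turning, no larger peak curvature and at most twice the effort (Theorem 4). When the total turning must be kept, no general factor of 1.38 or less is possible (Theorem 2).

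We do not determine the best constant for unrestricted transfers. It lies between 4/3 and 2.

Three ingredients come from earlier work. The use of the heading as the variable of integration goes back to Born (see [7]). The estimate $\theta'^2+W\ge2|\theta'|\sqrt W$ is that of Modica and Mortola [10]. It is applied to elasticae in [7], from where we also take the turning profile in Theorem 1. Finally, we use an inequality of Favard [11].

Sections 2 and 3 fix the notation and the problem. Section 4 proves the lower bounds. Section 5 designs trajectories of low effort, which Sections 6 and 7 use to prove the upper bounds. Section 8 evaluates two examples and Section 9 concludes.

## 2 Preliminaries and Notations

We identify the plane with $\mathbb C$ and write $u_\pm=\max(\pm u,0)$.

**Definition 1.** A *trajectory* $\Lambda$ of length $l$ is a curve with velocity $e^{i\theta(s)}$, where the heading $\theta:[0,l]\to\mathbb R$ is Lipschitz. It is *feasible* if its peak curvature $\|\theta'\|_\infty$ is at most $1/r_{\min}$. Its *effort* and *mean velocity* are
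$$E(\Lambda)=\int_0^l\theta'^2\,ds,\qquad z(\Lambda)=\frac1l\int_0^le^{i\theta}\,ds .$$
Its *total turning* is $\Delta=\theta(l)-\theta(0)$. We denote the range of $\theta$ by $[m,M]$ and call $R=M-m$ the *span*.

**Definition 2.** A Circle-Circle-Circle trajectory, or *triarc*, consists of at most three pieces of constant curvature. A piece may be straight and may turn through more than $2\pi$. We denote the successive values of the heading at the start, the two changeover points and the end by $\alpha,x,y,\beta$.

A *weight* is a function $W(\theta)=w_0+w_1\cos\theta+w_2\sin\theta$. With $W[z]=w_0+w_1\operatorname{Re}z+w_2\operatorname{Im}z$, we have
$$\int_\Lambda W\,ds=l\,W[z(\Lambda)].\tag{1}$$
This integral therefore depends only on the end points and the length. If $\Lambda$ is not straight, then $|z(\Lambda)|<1$, and (1) is positive for every non-zero weight which is non-negative on $[m,M]$. We mostly use the weights
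$$W_\xi(\theta)=1-\cos(\theta-\xi),\qquad U_\omega(\theta)=\cos\theta-\cos\omega .$$
We write $\int_\Lambda\phi\,|d\theta|$ for $\int_0^l\phi(\theta)|\theta'|\,ds$.

**Lemma 1.** *For every trajectory and every continuous $\phi\ge0$,*
$$\int_\Lambda\phi\,|d\theta|\ \ge\ 2\int_m^M\phi-\Big|\int_{\theta(0)}^{\theta(l)}\phi\Big| .$$
*Equality holds for a triarc with $\alpha\le\beta$ and $x\le y$.*

*Proof.* A level between $\theta(0)$ and $\theta(l)$ is crossed at least once, and any other level in $(m,M)$ at least twice. A triarc crosses a level at most three times. Three crossings would require $x$ to lie above the level and $y$ below it. ∎

**Lemma 2** (Favard [11]). *If $g\ge0$ is concave on an interval $J$, then $|J|\int_Jg^2\le\frac43\big(\int_Jg\big)^2$.*

## 3 Problem Statement

A *transfer* consists of oriented points $A=(\mathbf a,\alpha)$ and $B=(\mathbf b,\beta)$ and a length $l$ attained by some feasible trajectory between them. The terminal headings are prescribed modulo $2\pi$. We exclude the trivial case of a straight segment.

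The *price* of a transfer is the least effort of a feasible triarc which performs it, divided by the least effort of any feasible trajectory which performs it. *Our objective is to bound the price in the worst case.*

A transfer is *direct* if both terminal headings make an angle of at most $\pi/2$ with $\mathbf b-\mathbf a$, and $l\le\sqrt2\,|\mathbf b-\mathbf a|$.

A triarc $\Gamma$ is a *$C$-replacement* of $\Lambda$ if it performs the same transfer, has no larger peak curvature and satisfies $E(\Gamma)\le C\,E(\Lambda)$. A replacement of a feasible trajectory is feasible.

## 4 Lower bounds on the effort of Circle-Circle-Circle trajectories

On a long transfer with little spare length, one piece is needed to cover the distance. Each terminal turn must then be flown at constant curvature, although it would be cheaper to let the curvature decay.

**Theorem 1.** *For every $r_{\min}>0$ and $\eta>0$, there is a feasible trajectory $\Lambda$ which performs a direct transfer and turns one way through less than $\pi$, such that the following hold.*

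1. *Every triarc $\Gamma$ for this transfer has $E(\Gamma)\ge(\frac43-\eta)E(\Lambda)$.*
2. *Every such triarc whose first and third pieces have radius $r_{\min}$ has $E(\Gamma)\ge E(\Lambda)/\eta$.*

*Proof.* Fix $\varphi\in(0,\pi/2)$ and $\nu,S>0$. Let $\Lambda$ turn from heading $-\varphi$ to $0$, continue straight, and then turn from $0$ to $\varphi$. On both turns, let $\theta'=\sqrt{1-\cos\theta+\nu}/S$. For large $S$, this trajectory is feasible. By symmetry, $\mathbf b-\mathbf a$ is real and positive. Put
$$G=\int_0^\varphi\sqrt{1-\cos\theta}\,d\theta=2\sqrt2\Big(1-\cos\frac\varphi2\Big).$$
The spare length $\delta=l-|\mathbf b-\mathbf a|=\int_\Lambda(1-\cos\theta)\,ds$ and the effort satisfy
$$\delta\le2SG,\qquad E(\Lambda)\le2(G+\varphi\sqrt\nu)/S .$$
Neither depends on the length of the straight piece, which we let tend to infinity. The transfer is then direct.

Let $\Gamma$ be any triarc for this transfer. By (1), the mean of $1-\cos\theta$ on its longest piece is at most $3\delta/l$. All headings on that piece are therefore within $o(1)$ of a multiple of $2\pi$, uniformly in $\Gamma$. For large $l$, it must be the middle piece.

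The heading interval $J$ of either terminal piece now satisfies
$$|J|\ge\varphi-o(1),\qquad\int_J(1-\cos\theta)\,d\theta\ge\varphi-\sin\varphi-o(1).$$
On a circular arc of any radius, the product of the effort and $\int(1-\cos\theta)\,ds$ equals $|J|\int_J(1-\cos\theta)\,d\theta$. Applying the Cauchy–Schwarz inequality to the two arcs gives $E(\Gamma)\delta\ge4\varphi(\varphi-\sin\varphi)-o(1)$. Hence
$$\frac{E(\Gamma)}{E(\Lambda)}\ge\frac{\varphi(\varphi-\sin\varphi)}{G(G+\varphi\sqrt\nu)}-o(1).\tag{2}$$
As $\varphi\to0$, the numerator is asymptotic to $\varphi^4/6$ and $G^2$ to $\varphi^4/8$. Statement 1 follows on choosing $\varphi$ small, then $\nu$ small, then $S$ large, and finally $l$ large.

If both terminal radii equal $r_{\min}$, then $E(\Gamma)\ge(2\varphi-o(1))/r_{\min}$. Since $E(\Lambda)=O(1/S)$, statement 2 follows as well. ∎

The loss can be larger if the triarc must also have the correct total turning.

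**Theorem 2.** *Let $j_0=2.4048\ldots$ be the first positive zero of the Bessel function $J_0$. There is a feasible $\Lambda$ such that every triarc $\Gamma$ with the same transfer and total turning has $E(\Gamma)\ge(8/j_0^2)E(\Lambda)>1.38\,E(\Lambda)$.*

*Proof.* Take the classical sine-generated figure of eight, $\theta(s)=j_0\sin(2\pi s/l)$, with $l$ large. It has $z=J_0(j_0)=0$, $\Delta=0$ and effort $2\pi^2j_0^2/l$.

Consider a closed triarc with $\alpha=\beta$, and suppose that its span is less than $2\pi$. Each piece of positive length has a non-zero chord, directed along the midpoint of its heading interval. The three midpoints lie in an interval of length less than $\pi$, so the chords cannot sum to zero. Thus the span is at least $2\pi$, and $\int|\theta'|\,ds\ge4\pi$. The Cauchy–Schwarz inequality gives $E(\Gamma)\ge16\pi^2/l$. ∎

## 5 Design of Circle-Circle-Circle trajectories of low effort

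We first compare efforts on a single arc. We then choose the three radii so that the comparison survives the curvature bound. Lastly, we vary the changeover headings to reach the correct end point.

### 5.1 Effort on a single arc

**Definition 3.** An interval $J$ is *good* for a weight $W$ if
$$|J|\int_JW\le\frac43\Big(\int_J\sqrt{W_+}\Big)^2 .$$

**Lemma 3.**

- (a) *If $0<\omega\le\pi$, every $J\subset[-\omega,\omega]$ is good for $U_\omega$.*
- (b) *If $0<\omega\le\pi/2$, every $J\subset[\omega-2\pi,2\pi-\omega]$ is good for $U_\omega$.*
- (c) *Every interval with end point $\xi$ is good for $W_\xi$.*
- (d) *If $J$ is good for two weights which are non-negative on $J$, it is good for their convex combinations.*

*Proof.* (a) The function $U=U_\omega$ satisfies $2UU''-U'^2=-U^2-\sin^2\omega\le0$. Hence $\sqrt{|U|}$ is concave between consecutive zeros of $U$, and Lemma 2 applies.

(b) We may assume that $V=\max_JU>0$. Note that $V\le1$. Put $v=U/V$ and $F(v)=1+3v-4\sqrt{v_+}$. It suffices to prove
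$$\int_JF(v)\,d\theta\le0.\tag{3}$$
Indeed, if $\int_Jv\ge0$, then (3) gives $4\int_J\sqrt{v_+}\ge|J|+3\int_Jv\ge2\sqrt{3|J|\int_Jv}$.

Suppose that $\pi\in J$. On $J\cap[\omega,2\pi-\omega]$, the function $\sqrt{-v}$ is concave with maximum at least 1. It lies above a tent function of height 1, so the mean of $-v$ there is at least $1/3$. This part of $J$ contributes at most zero to (3), and we discard it. We do the same if $-\pi\in J$. Thus we may assume $J\subset[-\pi,\pi]$.

Now use $v$ as the variable of integration. The density is
$$\rho(v)=\frac{V\,N(v)}{\sqrt{1-(Vv+\cos\omega)^2}},$$
where $N(v)$ counts the points of $J$ with value $v$, and $\rho=0$ where $N=0$. Since $U$ is unimodal on $[-\pi,\pi]$, $N$ is non-decreasing on $(-\infty,1)$. As $\cos\omega\ge0$, the density is non-decreasing on $[0,1)$ and satisfies $\rho(-v)\le\rho(v)$ there. Therefore
$$\int_JF\,d\theta\le\int_0^1\tilde F\rho\,dv,\qquad\tilde F(v)=F(v)+(1-3v)_+ .$$
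The function $\tilde F$ has integral zero on $[0,1]$. It is non-negative on $[0,1/4]$ and non-positive on $[1/4,1]$. The last integral is thus at most $\rho(1/4)\int_0^1\tilde F=0$.

(c) If $|J|\le2\pi$, translate (a) with $\omega=\pi$. Otherwise write $W_\xi=2\sin^2u$, where $u=|\theta-\xi|/2$ ranges over $[0,X]$ with $X>\pi$. Let
$$P(u)=(|\sin u|-0.4)(|\sin u|-1.2).$$
Its integral over $[0,\pi]$ is $0.98\pi-3.2<-0.12$. Its integral over an initial part of $[0,\pi]$ is largest when that part ends at $\arcsin0.4$. It is then at most
$$\frac1{\sqrt{0.84}}\int_0^{0.4}(0.4-t)(1.2-t)\,dt<0.1 .$$
Hence $\int_0^XP\le0$, which gives
$$1.6\int_0^X|\sin u|\ \ge\ 0.48X+\int_0^X\sin^2u\ \ge\ 2\sqrt{0.48X\int_0^X\sin^2u}.$$
Squaring proves (c).

(d) The triangle inequality for the integral of the vector $(\sqrt W,\sqrt{\tilde W})$ gives $\big(\int\sqrt{W+\tilde W}\big)^2\ge\big(\int\sqrt W\big)^2+\big(\int\sqrt{\tilde W}\big)^2$. ∎

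### 5.2 Choice of the radii

Fix a trajectory $\Lambda$ which is not straight. Let it have length $l$, heading range $[m,M]$ and peak curvature $K_0$. Fix also $K>K_0$ and $\varepsilon>0$.

Suppose that we have chosen the heading intervals $J_j$ of the curved pieces of a triarc, and its straight pieces, of total length $\sigma<l$. Assume that $T=\sum|J_j|>0$. For a weight $W$, let $\overline W_j$ be its mean on $J_j$, and put
$$a_j=\sqrt{\tfrac43\max(\overline W_j,\varepsilon)} .$$

**Definition 4.** The triarc *adapted* to $W$ has the following curvature magnitudes $\kappa_j$.

- If $T<K(l-\sigma)$, then $\kappa_j=\min(\lambda a_j,K)$, where $\lambda>0$ is the unique number for which $\sum|J_j|/\kappa_j=l-\sigma$.
- Otherwise, $\kappa_j=T/(l-\sigma)$ for all $j$, and we put $\lambda=\infty$.

The adapted triarc has length $l$. The lengths of its pieces depend continuously on the choices made, since the two rules agree as $T\to K(l-\sigma)$. Its mean velocity extends continuously to the degenerate cases $T=0$ and $\sigma=l$. The weight $W=1$ gives equal radii.

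We say that a non-zero weight $W$ *certifies* its adapted triarc $\Gamma$ if the following hold.

- **(C1)** $W\ge0$ on $[m,M]$, and $W\le0$ at the heading of each straight piece of $\Gamma$.
- **(C2)** Each $J_j$ is good for $W$.
- **(C3)** $\int_\Gamma\Phi(W_+)|d\theta|\le\int_\Lambda\Phi(W)|d\theta|$ for every continuous non-decreasing $\Phi$ with $\Phi(0)=0$.

**Lemma 4.** *If $W$ certifies $\Gamma$, then*
$$\int_\Gamma W\,ds\le\frac{K_0}K\int_\Lambda W\,ds+\frac{T\sqrt{\max W}}\lambda.\tag{4}$$
*If moreover $z(\Gamma)=z(\Lambda)$, then $\lambda<\infty$, the peak curvature of $\Gamma$ is at most $K$, and*
$$\tfrac34E(\Gamma)\le E(\Lambda)+2\lambda^2\varepsilon l.\tag{5}$$

*Proof.* By (C1), $\int_\Gamma W\,ds\le\sum|J_j|(\overline W_j)_+/\kappa_j$. Use $1/\kappa_j\le1/K+1/(\lambda a_j)$, and note that (C3) gives
$$\int_\Gamma W_+|d\theta|\le\int_\Lambda W|d\theta|\le K_0\int_\Lambda W\,ds .$$
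This proves (4). If $z(\Gamma)=z(\Lambda)$, the two integrals in (4) are equal and positive. Hence $\lambda<\infty$ and $\kappa_j\le K$.

For $w\ge0$, put $h(w)=\inf_{0<k\le K}(k+w/k)$, so that $h(w)\ge2\sqrt w$. We claim that each arc with $\overline W_j\ge\varepsilon$ satisfies
$$\int_{J_j}\Big(\frac34\kappa_j+\frac{\lambda^2W}{\kappa_j}\Big)d\theta\le\int_{J_j}h(\lambda^2W_+)\,d\theta.\tag{6}$$
For $\lambda\le K/a_j$, the left side equals $\lambda|J_j|\sqrt{3\overline W_j}$. By (C2), this is at most $2\lambda\int_{J_j}\sqrt{W_+}$, which proves (6). For larger $\lambda$, we have $\kappa_j=K$. Since $h(w)-w/K$ is non-decreasing, the difference $\lambda^2W/K-h(\lambda^2W_+)$ is non-increasing in $\lambda$. Thus (6) persists.

The left side of (6) is the contribution of the arc to $\frac34E(\Gamma)+\lambda^2\int_\Gamma W\,ds$. An arc with $\overline W_j<\varepsilon$ contributes at most $2\lambda^2\varepsilon$ per unit length. A straight piece contributes at most zero.

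On $\Lambda$, we have $\theta'^2+\lambda^2W\ge|\theta'|\,h(\lambda^2W)$. Using (C3), we obtain
$$\tfrac34E(\Gamma)+\lambda^2\!\int_\Gamma W\,ds-2\lambda^2\varepsilon l\le\int_\Lambda h(\lambda^2W)|d\theta|\le E(\Lambda)+\lambda^2\!\int_\Lambda W\,ds .$$
The integrals of $W$ cancel by (1), which leaves (5). ∎

**Corollary 1.** *Suppose that, for each $K>K_0$ and all small $\varepsilon$, some certified triarc performs the transfer of $\Lambda$. Suppose that $T$ stays bounded, and that the weights lie in a fixed compact set of non-zero weights which are non-negative on $[m,M]$. Then $\Lambda$ has a $\frac43$-replacement. If these triarcs have the total turning of $\Lambda$, so does the replacement.*

*Proof.* The integrals $\int_\Lambda W\,ds$ are bounded away from zero. For fixed $K$, inequality (4) therefore bounds $\lambda$ independently of $\varepsilon$. Let $\varepsilon\to0$ in (5), and then let $K\to K_0$. The three signed curvatures and the three lengths stay in a compact set. The end point, total turning and effort are continuous in them, so a subsequential limit is the required triarc. ∎

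### 5.3 Variation of the changeover headings

Fix terminal headings $\alpha\le\beta$, a weight $U$, closed intervals $I'\subset I=[\xi_0,\xi_1]$ and a number $L\ge0$. Put
$$W_{\xi,t}=(1-t)U+tW_\xi,\qquad D=\{(x,y)\in I^2:0\le y-x\le L\}.$$
The family $\mathcal F(U,I,I',L)$ consists of the following adapted triarcs.

- **(F1)** The changeover headings are $(x,y)\in D$, the weight is $U$, and $\sigma=0$.
- **(F2)** Here $x=y=\xi$, the weight is $W_{\xi,t}$ with $(\xi,t)\in I'\times[0,1]$, and $\sigma=0$.
- **(F3)** Here $x=y=\xi$, and the middle piece is straight with length $\sigma\in[0,l]$. The weight is $W_{\xi,t}$, with $(\xi,t)$ on a path $\Pi$.

If $I'=I$, we take $\Pi=I\times\{1\}$. If $I'$ is interior to $I$, then $\Pi$ runs from $(\xi_0,0)$ to $(\xi_1,0)$. It follows $t=0$ outside $I'$ and goes round the other three sides of $I'\times[0,1]$.

The three parameter sets glue along their common edges to form a disc, on which $z$ is continuous. The boundary of the disc has two parts.

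- The *outer edge* is $\sigma=l$. On it, $z=e^{i\xi}$ with $\xi$ running through $I$.
- The *return path* passes through the members with $x=y=\xi_1$, the edges of $D$ other than the diagonal, and the members with $x=y=\xi_0$. If $L=0$, it uses the diagonal itself.

If $z(\Lambda)$ is not attained on the disc, the image of the boundary has winding number zero about it. To find a member with the correct end point, it is enough to contradict this. Such a member is not degenerate, because $|z(\Lambda)|<1$. All the families below meet the boundedness conditions of Corollary 1.

## 6 Curvature-bounded trajectories within a factor 4/3

Let $\Lambda$ be as in Section 5.2. In Sections 6.1 and 6.2, we take $\alpha=\theta(0)$ and $\beta=\theta(l)$. After a reflection, $\Delta=\beta-\alpha\ge0$.

### 6.1 Replacement of a trajectory with $R\le\pi$

**Lemma 5.** *If $R\le\pi$, then $\Lambda$ has a $\frac43$-replacement with the same total turning.*

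*Proof.* Rotate so that $[m,M]=[-\omega,\omega]$. Use the family with
$$U=U_\omega,\qquad I=[\omega-2\pi,2\pi-\omega],\qquad I'=[-\omega,\omega],\qquad L=|I| .$$
Condition (C1) holds by the choice of $\Pi$, and (C2) holds by Lemma 3. For every member, $W_+$ vanishes at each of its headings outside $[-\omega,\omega]$. Thus (C3) follows from Lemma 1.

Every member on the return path has a heading interval $[\xi_0,\alpha]$ or $[\beta,\xi_1]$. This interval has length at least $\pi$, and the integral of $U$ over it is at most $-2\pi\cos\omega\le0$. Since the corresponding arc is no longer than $l$, we get $1/\lambda\le l\sqrt{4\varepsilon/3}/\pi$. For small $\varepsilon$, inequality (4) now gives $U[z(\Gamma)]<U[z(\Lambda)]$.

The same strict inequality holds on the outer edge for $|\xi|\ge\omega$. The image of the boundary therefore consists of the arc $\{e^{i\xi}:|\xi|\le\omega\}$ and a path in the half-plane $\operatorname{Re}z<\operatorname{Re}z(\Lambda)$. Its winding number about $z(\Lambda)$ is one, and Corollary 1 applies. ∎

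### 6.2 Replacement of a trajectory with $R\ge2\pi$ or $R=|\Delta|$

Take a counter-clockwise arc of the unit circle, of angle at least $2\pi$, and close it by two segments through a point of the open disc. This loop is the sum of at least one full circle and a positively oriented, possibly empty, sector. Its winding number is therefore positive about every point of the open disc which it avoids.

**Lemma 6.** *If $R\ge2\pi$ or $R=|\Delta|$, then $\Lambda$ has a $\frac43$-replacement with the same total turning.*

*Proof.* **Case 1: $\Delta\ge2\pi$ or $R=\Delta$.** Use $U=1$, $I=I'=[\alpha,\beta]$ and $L=0$. All the weights are non-negative, and every member sweeps $[\alpha,\beta]$ once. By Lemmas 1 and 3, the members are certified.

For $t=0$, each member is the same single arc, whose mean velocity we call $p$. At $\xi=\alpha$ and $\xi=\beta$, there is only one curved piece. The image of the boundary is thus the arc from $e^{i\alpha}$ to $e^{i\beta}$, closed by two segments through $p$. If $\Delta\ge2\pi$, the observation above and Corollary 1 finish the proof.

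If $R=\Delta<2\pi$, then $z(\Lambda)$ lies in the convex hull of this arc and off its chord. Hence either the family attains $z(\Lambda)$, or
$$z(\Lambda)=t_1e^{i\alpha}+t_2p+t_3e^{i\beta},\qquad t_j\ge0,\quad t_2>0,\quad t_1+t_2+t_3=1.$$
In the latter case, take a straight piece, an arc and a straight piece, of lengths $t_1l$, $t_2l$ and $t_3l$. Rotate so that $[\alpha,\beta]=[-\omega,\omega]$. This triarc has one curved piece, so it is adapted to every weight. It is certified by $U_\omega$, by Lemma 3(a). In both cases, Corollary 1 applies.

**Case 2: $\Delta<2\pi\le R$.** Use $U=1$, $I=I'=[\beta-2\pi,\alpha+2\pi]$ and $L=2\pi$. Every member has span at most $2\pi$. For $2\pi$-periodic $\phi\ge0$, Lemma 1 gives
$$\int_\Gamma\phi\,|d\theta|\le2\int_0^{2\pi}\phi-\int_\alpha^\beta\phi\le\int_\Lambda\phi\,|d\theta| .$$
Together with Lemma 3, this certifies the members.

On the non-diagonal edges of $D$, the span is exactly $2\pi$ and the radii are equal. So $z$ is constant there. At $\xi_0$ and at $\xi_1$, the two heading intervals are the same modulo $2\pi$: a full circle and the complement of $[\alpha,\beta]$. The mean of $W_{\xi,t}$ on an interval ending at $\xi$ depends only on $t$ and the length of the interval. Hence the two edges of (F2) on the return path have the same image, traversed in opposite directions.

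What remains is an arc of angle $4\pi-\Delta>2\pi$, closed by two segments through a point of the open disc. The observation above and Corollary 1 apply again. ∎

### 6.3 Replacement of a trajectory for a direct transfer

**Lemma 7.** *If $\Lambda$ performs a direct transfer, then it has a $\frac43$-replacement.*

*Proof.* By Lemma 5, we may assume that $R>\pi$. Rotate so that $z(\Lambda)\in[1/\sqrt2,1)$. Represent the terminal headings by $\alpha,\beta\in[-\pi/2,\pi/2]$, and reflect so that $\tau=\beta-\alpha\ge0$. Use $U=1$, $I=I'=[\beta-\pi,\alpha+\pi]$ and $L=\pi$. Every member has span at most $\pi$. Conditions (C1) and (C2) hold as before.

*Condition (C3).* A member of (F1) has $\int|d\theta|\le2\pi-\tau$. If $\Delta=\tau$, Lemma 1 gives $\int_\Lambda|d\theta|\ge2\pi-\tau$. Otherwise $\Delta-\tau$ is a non-zero multiple of $2\pi$, so $|\Delta|\ge2\pi-\tau$ and the same bound holds.

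For a member of (F2) or (F3), the function $\phi=\Phi(W_{\xi,t})$ is non-decreasing in the angular distance from $\xi$. Both arcs turn through at most $\pi$. They are therefore shortest routes to and from $\xi$ on the circle, for the length element $\phi\,|d\theta|$. This proves (C3) if $\Lambda$ takes the heading $\xi$ modulo $2\pi$.

If it does not, shift its heading by a multiple of $2\pi$ so that $[m,M]\subset(\xi,\xi+2\pi)$. Put $u(\theta)=\int_\xi^\theta\phi$ and $H=u(\xi+\pi)$. Let $u_1,u_2$ be the values of $u$ at the ends of $\Lambda$. The monotonicity of $\phi$ gives $u(M)-u(m)\ge u(m+\pi)-u(m)\ge H$. By Lemma 1,
$$\int_\Lambda\phi\,|d\theta|\ge2H-|u_1-u_2|\ge\sum_{j=1}^2\min(u_j,2H-u_j)=\int_\Gamma\phi\,|d\theta| .$$

*The winding number.* The outer edge crosses the real ray $[1/\sqrt2,\infty)$ exactly once, at the point 1. It remains to show that the return path avoids this ray.

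At $\xi_0$, the chords of all the pieces have directions in $[\beta-\pi,\beta-\pi/2]\subset[-3\pi/2,0]$. Their sum can be real and positive only if each piece of positive length is a semicircle with chord direction 0. In that case, $z=2/\pi<1/\sqrt2$. The same argument applies at $\xi_1$.

On the non-diagonal edges of $D$, the span is $\pi$ and the radii are equal. Let $\psi$ be the angle between the midpoint of the heading range and that of $[\alpha,\beta]$. Then $|\psi|\le(\pi-\tau)/2$, and
$$|z|^2=\frac{|4-2\sin(\tau/2)e^{i\psi}|^2}{(2\pi-\tau)^2}\le\frac{10+6\cos\tau}{(2\pi-\tau)^2}.$$
This is less than $1/2$ provided that $Q(\tau)=\frac12(2\pi-\tau)^2-10-6\cos\tau$ is positive.

On $[0,\pi/2]$, $Q$ is convex, with $Q(\pi/3)>0.7$ and $|Q'(\pi/3)|<0.05$. So it is positive there. On $[\pi/2,\pi]$, $Q'$ is concave and initially positive, so the minimum of $Q$ is at an end point. Since $Q(\pi)=\pi^2/2-4>0$, it is positive there too.

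The winding number is therefore one, and Corollary 1 applies. ∎

Lemmas 5–7 give the upper bound in the next theorem. The trajectories of Theorem 1 satisfy all three of its conditions and show that the bound is sharp.

**Theorem 3.** *A trajectory $\Lambda$ has a $\frac43$-replacement under any one of the following conditions.*

1. *Its span satisfies $R\le\pi$ or $R\ge2\pi$.*
2. *Its heading stays between its initial and final values, that is, $R=|\Delta|$.*
3. *It performs a direct transfer.*

*Under conditions 1 and 2, the total turning can be kept. Under each condition, the constant $\frac43$ is best possible. In particular, the supremum of the price over direct transfers is exactly $\frac43$.*

## 7 Curvature-bounded trajectories for arbitrary transfers

It remains to consider spans in $(\pi,2\pi)$. The trajectory of Theorem 2 has such a span, so the factor 4/3 and the total turning cannot both be kept in general. We use triarcs whose arcs have a common radius, together with two further inequalities.

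**Lemma 8.**

(a) *If $J_1$ and $J_2$ have the end point $\xi$ and lengths at most $2\pi$, then*
$$\Big(\sum_j|J_j|\Big)\Big(\sum_j\int_{J_j}W_\xi\Big)\le\frac53\Big(\sum_j\int_{J_j}\sqrt{W_\xi}\Big)^2 .$$

(b) *Let $\pi/2\le\omega<\pi$ and $w=U_\omega/\sin^2(\omega/2)$. For every measurable $n:[-\pi,\pi]\to[1,2]$,*
$$\int n\,\big(\tfrac12+w\big)_+\,d\theta\le2\int n\sqrt{w_+}\,d\theta .$$

*Proof.* (a) Let $\varphi_j=|J_j|$, with $\varphi_2=t\varphi_1$ and $t\le1$. The case $t=0$ is Lemma 3(c). Let $b_j$ be the mean of $\sqrt{W_\xi}$ on $J_j$, and put $G_j=\varphi_jb_j$. By Lemma 3(c), the left side is at most
$$\tfrac43\big[(G_1+G_2)^2+\varphi_1\varphi_2(b_1-b_2)^2\big].$$
On these intervals, $\sqrt{W_\xi}$ is concave and vanishes at $\xi$. Hence $tb_1\le b_2\le2b_1$. If $b_2\le b_1$, the last term in the bracket is at most $t(1-t)^2G_1^2$. Otherwise it is at most $G_1G_2$. In both cases, it is at most $(G_1+G_2)^2/4$.

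(b) Put $f=2\sqrt{w_+}-(\frac12+w)_+$. This function is even, and $nf\ge f-f_-$. It therefore suffices to show that
$$\int_0^\omega(f-f_-)\ge\frac\omega5,\qquad\int_\omega^\pi\big(\tfrac12+w\big)_+\le\frac\omega{10}.\tag{7}$$

For $\theta=\omega v$ with $v\in[0,1]$, we have
$$v\le\frac{\sin(\theta/2)}{\sin(\omega/2)}\le\sin\frac{\pi v}2,$$
because $\sin(cv)/\sin c$ is non-decreasing in $c\in(0,\pi/2]$. As $w=2-2\sin^2(\theta/2)/\sin^2(\omega/2)$, it follows that
$$\sqrt w\ge\sqrt2\cos\frac{\pi v}2\ge\min(1,2-2v),\qquad w\le2-2v^2 .$$
Thus $(1-\sqrt w)_+\le(2v-1)_+$ and $(\sqrt w-1)_+\le\frac12(1-2v^2)_+$. Since $f=\frac12-(1-\sqrt w)^2$ on $[0,\omega]$, integration gives
$$\frac1\omega\int_0^\omega f\ge\frac12-\frac16-\frac{\sqrt2}{15},\qquad\frac1\omega\int_0^\omega f_-\le\frac{\sqrt2-1}{12}.$$
The difference exceeds $0.204$, which proves the first part of (7).

Next put $g=\pi-\omega\le\pi/2$ and $\theta=\pi-t$ with $0\le t\le g$. Then
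$$-w=\frac{\int_t^g\sin u\,du}{\cos^2(g/2)}\ge\frac{\sin g}{g\cos^2(g/2)}\cdot\frac{g^2-t^2}2\ge\frac{g^2-t^2}2 .$$
The second integral in (7) is thus at most $\frac12\int_0^g(1-g^2+t^2)_+\,dt$.

For $g\le1$, this equals $g/2-g^3/3$. It is at most $(\pi-g)/10$, because $0.6g-g^3/3\le0.4\sqrt{0.6}<\pi/10$. For $g\ge1$, the substitution $q=g^2-t^2$ gives
$$\frac14\int_0^1\frac{1-q}{\sqrt{g^2-q}}\,dq\le\frac1{6g}\le\frac{\pi-g}{10}.\qquad∎$$

**Theorem 4.** *Every trajectory has a $2$-replacement with the same total turning. In particular, the price of every transfer is at most $2$.*

*Proof.* By Theorem 3, we may assume that $[m,M]=[-\omega,\omega]$ with $\pi/2<\omega<\pi$. We may also assume that $\alpha=\theta(0)\le\beta=\theta(l)$. Put $U=U_\omega$. Let $\bar n$ be the function on the circle which equals 1 on $[\alpha,\beta]$ and 2 elsewhere.

*Step 1: The family.* Take $D$ as in Section 5.3, with $I=[\xi_0,\xi_1]=[\beta-2\pi,\alpha+2\pi]$ and $L=2\pi$. Consider triarcs of length $l$ whose arcs have a common radius $r$. We include those with $(x,y)\in D$ and no straight piece. We also include those with $x=y=\xi\in I$ and a straight middle piece of length $\sigma$.

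For $|\xi|\le2\pi-\omega$, we allow every $\sigma\in[0,l]$. For the remaining $\xi$, we require
$$\frac\sigma r\le\frac2{U(\xi)}\int_{Y_\xi}U,\qquad Y_\xi=\begin{cases}[\xi_0,\xi],&\xi<\omega-2\pi,\\ [\xi,\xi_1],&\xi>2\pi-\omega.\end{cases}\tag{8}$$
Here $U\ge0$ on $Y_\xi$. The bound in (8) tends to zero as $Y_\xi$ shrinks to a point, where we define it to be zero. It tends to infinity as $|\xi|\to2\pi-\omega$. The parameters again form a disc.

Every member crosses almost every heading, modulo $2\pi$, at most $\bar n$ times. For the members in (8), the number of crossings is $\bar n-2\cdot\mathbf 1_{Y_\xi}$.

*Step 2: Some member has mean velocity $z(\Lambda)$.* The edge $\sigma=l$ makes a full turn of the unit circle, followed by the counter-clockwise arc from $e^{i\omega}$ to $e^{-i\omega}$. The rest of the boundary returns from $e^{-i\omega}$ to $e^{i\omega}$.

On the non-diagonal edges of $D$, $z$ is constant. Elsewhere the return path consists of the members with equality in (8), traversed with $\xi$ increasing. If one of the two ranges in (8) is empty, it is replaced by the side $\xi=\pm(2\pi-\omega)$, along which $\sigma$ varies.

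On the whole return path, $\frac1r\int_\Gamma U\,ds$ equals the constant $N=\int\bar nU\,d\theta$. Moreover, $\frac1r\int_\Gamma\sin\theta\,ds$ increases strictly, except on the edges of $D$. This is clear on a side. Under equality in (8), its derivative in $\xi$ is
$$2\Big(\int_{Y_\xi}U\Big)\frac{1-\cos\omega\cos\xi}{U(\xi)^2}>0 .$$

Consider the loop formed by the arc from $e^{i\omega}$ to $e^{-i\omega}$ and the return path. If $N\le0$, it lies in the half-plane $U[z]\le0$, so it does not wind about $z(\Lambda)$.

If $N>0$, the return path lies in $U[z]>0$ apart from its ends. The ratio $\operatorname{Im}z/U[z]$ increases strictly along it, apart from the pause on $D$. The loop is then a simple closed curve in the unit disc which follows part of the unit circle counter-clockwise. Its winding numbers are therefore 0 and 1.

In either case, adding the full turn gives a positive winding number about $z(\Lambda)$, unless the boundary passes through that point. Hence some member $\Gamma$ has $z(\Gamma)=z(\Lambda)$.

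*Step 3: $\Gamma$ is a $2$-replacement.* Suppose first that $x=y=\xi\in[-\omega,\omega]$. Let $J_1,J_2$ be the heading intervals of the two arcs. Put $X=\sum\int_{J_j}W_\xi$ and $G=\sum\int_{J_j}\sqrt{W_\xi}$. By (1), $\int_\Lambda W_\xi\,ds=rX$. The heading of $\Lambda$ goes from $\alpha$ to $\beta$ through $\xi$, so
$$X\le\int_\Lambda W_\xi|d\theta|\le K_0rX,\qquad G^2\le\Big(\int_\Lambda\sqrt{W_\xi}\,|d\theta|\Big)^2\le E(\Lambda)\,rX .$$
The first inequality gives $1/r\le K_0$. Since $E(\Gamma)=(|J_1|+|J_2|)/r$, the second inequality and Lemma 8(a) give $E(\Gamma)\le\frac53E(\Lambda)$.

In every other case, there is no straight piece, or $U(\xi)\le0$, or (8) holds. Let $w$ be the positive multiple of $U$ in Lemma 8(b). The crossing counts of Step 1 give
$$\frac1r\int_\Gamma w\,ds\le\int\bar n\,w_+\,d\theta,\qquad\frac12E(\Gamma)+\frac1{r^2}\int_\Gamma w\,ds\le\frac1r\int\bar n\big(\tfrac12+w\big)_+\,d\theta .$$
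For $\Lambda$, Lemma 1 and the inequality $\theta'^2+w/r^2\ge2|\theta'|\sqrt w/r$ give
$$K_0\int_\Lambda w\,ds\ge\int\bar n\,w_+\,d\theta,\qquad E(\Lambda)+\frac1{r^2}\int_\Lambda w\,ds\ge\frac2r\int\bar n\sqrt{w_+}\,d\theta .$$
The integrals of $w$ over $\Gamma$ and $\Lambda$ are equal and positive. The two inequalities on the left therefore give $1/r\le K_0$. The two on the right, with Lemma 8(b), give $E(\Gamma)\le2E(\Lambda)$. ∎

## 8 Numerical examples

The following values are obtained from the closed-form expressions above.

**Example 1.** The table lists the limit $\varphi(\varphi-\sin\varphi)/G^2$ of the lower bound (2). The loss is already close to 4/3 at moderate terminal angles.

| $\varphi$ | $60^\circ$ | $45^\circ$ | $30^\circ$ | $\to0$ |
|---|---|---|---|---|
| Lower bound | 1.321 | 1.327 | 1.330 | 4/3 |

**Example 2.** Take $r_{\min}=1$ m, $\varphi=45^\circ$ and a spare length of 20 m, and let the distance tend to infinity. The trajectories of Theorem 1 have effort approaching $0.0093\ \mathrm m^{-1}$ as $\nu\to0$. The least effort of a triarc tends to $0.0123\ \mathrm m^{-1}$, a value attained with terminal radii of about 128 m. With terminal radii $r_{\min}$, the effort is at least $1.57\ \mathrm m^{-1}$ in the limit.

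## 9 Conclusion

We have bounded the control effort which is lost by flying three circular arcs. The freedom in the radii left open in [3] is enough to bring an unbounded loss down to a factor of at most 2, with no increase in peak curvature. No use of that freedom can guarantee less than 4/3. For direct transfers, and for the other classes in Theorem 3, the exact factor is 4/3.

For unrestricted transfers, the best factor lies in $[4/3,2]$. It lies in $[8/j_0^2,2]$ if the total turning is also prescribed. We leave both exact values open. By Theorem 3, a transfer can have a price above 4/3 only if each of its optimal trajectories changes its direction of turn and has a span strictly between $\pi$ and $2\pi$.
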